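# Tight Approximation Bounds for Frame Throughput with Uniform Power under the Physical Interference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the link scheduling problem considered by Fan, Zhang and Ren: maximize the throughput of a frame of $T$ slots in which every link transmits at least once, under the physical (SINR) interference model. Nodes lie in the plane and use uniform power, with path-loss exponent $\alpha>2$ and SINR threshold $\beta\ge1$. To separate optimization from feasibility, the algorithm is handed a feasible frame. That frame is already a $T$-approximation. We prove that the ratio $T-\varepsilon$ is NP-hard for every $T\ge2$, even with unit lengths and unit rates. When $T$ is part of the input, the ratio $n^{1-\varepsilon}$ is NP-hard for $n$ links. We then let the algorithm lower the threshold by a factor $1+\delta$, for any positive $\delta$ below a small constant. If lengths vary by a factor $\Delta$ and rates by a factor $b$, the best polynomial-time ratio for $T\ge3$ is $\Theta(\min\{T,\,b\Delta^2\delta^{-2/\alpha}\})$ unless P = NP. It is attained by carrier sensing with one fixed range, followed by a test at the receiver.

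## I. Introduction

A scheduler in a slotted wireless multi-hop network has two duties. It should fill each slot with as much traffic as interference allows, and it should leave no link unserved. Under the physical interference model [2], a transmission succeeds when its signal to interference and noise ratio (SINR) reaches a threshold. Since interference accumulates over the whole network, serving one fragile link can silence many others.

Fan, Zhang and Ren [1] combine the two duties in an integer linear program. It maximizes the throughput of a frame of $T$ slots, subject to every link being scheduled at least once. They propose two algorithms. The first is centralized and repairs the outcome of randomized rounding. Its probability of coming within a factor $1-\theta$ of the optimum is bounded in terms of the throughput change caused by the repair. The second is distributed and uses carrier sensing. Its ratio, measured in slots, is stated as $O(\Delta^\alpha)$, where $\Delta$ is the ratio of the longest to the shortest link length.

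In this paper we determine how well any polynomial-time algorithm can solve this program in the plane with uniform power. Finding a feasible frame is itself NP-hard [4], which says little about the objective. We therefore supply a feasible frame with the input. For every fixed rational $\alpha>2$ and $\beta\ge1$ we prove the following.

1. *Returning the supplied frame is optimal in the worst case.* This has ratio $T$, and the ratio $T-\varepsilon$ is NP-hard for each $T\ge2$, even with unit lengths and rates. For unrestricted $T$, the ratio $n^{1-\varepsilon}$ is NP-hard (Theorem 1).

2. *A small SINR margin leaves a polynomial dependence on $\Delta$.* Let the algorithm use the threshold $\beta/(1+\delta)$, where $0<\delta\le\delta_0(\alpha,\beta)$, and let rates lie in $[1,b]$. Put
$$\Gamma=b\,\Delta^2\delta^{-2/\alpha}.$$
A ratio of order $\min\{T,\Gamma\}$ is NP-hard for $T\ge3$. For unrestricted $T$, a ratio of order $\Gamma$ stays NP-hard even with $T^{1-\varepsilon}$ additional slots (Theorem 2).

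3. *Carrier sensing matches this bound.* A variant of the distributed protocol of [1], run on top of the supplied frame with the same margin, has ratio $O(\min\{T,\Gamma\})$ (Theorem 3).

The lower bounds hold with zero or moderate noise. They show that in this setting, global knowledge and polynomial computation improve the worst-case ratio of carrier sensing by at most a constant factor.

Section II reviews related work and Section III fixes the model. Section IV proves the lower bounds. Section V gives the matching distributed algorithm, and Section VI concludes.

## II. Related work

Integer programming and randomized rounding were applied to frame scheduling by Friderikos et al. [3], and then in [1]. Most complexity results concern two neighboring problems: finding a largest feasible set for one slot, and covering all links with the fewest slots.

Goussevskaia, Oswald and Wattenhofer [4] prove that the covering problem is NP-hard in the plane. Their reduction from Partition holds receivers exactly at threshold and excludes ratios below $3/2$. Andrews and Dinitz [5] prove NP-hardness for one slot. Lin and Schalekamp [6] exclude ratios below $4/3$ for covering with power control when $\alpha\ge3$. They propagate a choice of slots through nodes that must be busy in every slot. We use this counting idea and the threshold receivers of [4]. Making a large part of the objective depend on one NP-hard decision is a classical device [7].

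We know of no earlier unbounded hardness factor for these problems in the plane. Goussevskaia, Halldórsson and Wattenhofer [8] obtain the factor $n^{1-\varepsilon}$, but only when gains are arbitrary and unrelated to distance. In the plane with uniform power, they approximate the one-slot problem within a constant and the covering problem within $O(\log n)$. Theorem 1 shows that the combined problem of [1] has the factor $n^{1-\varepsilon}$ already for unit links in the plane.

Safe carrier sensing ranges under cumulative interference are derived in [1] and by Fu, Liew and Huang [9]. The packing arguments of Section V are of the standard kind used there and in [4], [8]. Halldórsson and Tonoyan [10] show that conflict graph formulations lose $\Omega(\log\Delta/\log\log\Delta)$ under uniform power. That bound limits one class of methods, whereas Theorem 2 applies to every polynomial-time algorithm for the frame problem.

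## III. Network and interference models

The network has a set $E$ of $n$ links. Link $e$ has a sender $s_e$ and a receiver $r_e$ in the plane, a length $\ell_e=|s_e-r_e|\in[1/\Delta,1]$, and a rate $b_e\in[1,b]$. All senders use power 1. A set $S\subseteq E$ is *$\gamma$-feasible* if no two of its links share a node and
$$N+\sum_{f\in S\setminus\{e\}}|s_f-r_e|^{-\alpha}\le \ell_e^{-\alpha}/\gamma\qquad\text{for all }e\in S. \tag{1}$$

We fix rational $\alpha>2$ and $\beta\ge1$. All constants, including those in $O(\cdot)$, depend only on $\alpha$ and $\beta$. The lower bounds hold for each fixed rational noise level $N\in[0,1/(2\beta)]$. The upper bound holds for every $N\ge0$.

We use two standard estimates. The first is
$$\sum_{z\in\mathbb Z^2,\ |z|\ge R}|z|^{-\alpha}=O(R^{2-\alpha})\qquad(R\ge1). \tag{2}$$

**Lemma 1 (Packing).** *Let $\kappa=2\cdot6^\alpha/(\alpha-2)$. If the points of $P$ are pairwise at least $R$ apart and at least $R/2$ from $z$, then $\sum_{p\in P}|p-z|^{-\alpha}\le\kappa R^{-\alpha}$.*

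*Proof.* The discs of radius $R/4$ around the points of $P$ are disjoint. A point $x$ in the disc around $p$ satisfies $R/4\le|x-z|\le\frac32|p-z|$. Hence the sum is at most
$$\Big(\frac32\Big)^\alpha\frac{16}{\pi R^2}\int_{R/4}^\infty2\pi y^{1-\alpha}\,dy=\kappa R^{-\alpha}.\qquad\blacksquare$$

## IV. Lower bounds for centralized algorithms

### A. Problem formulation

A *$\gamma$-frame* is a sequence of $\gamma$-feasible sets $S_1,S_2,\dots$ whose union is $E$. Its *value* is $\sum_t\sum_{e\in S_t}b_e$. Let OPT be the largest value of a $\beta$-frame with $T$ slots. The objective in [1] is the value divided by $T$.

The input consists of the network and one $\beta$-frame with $T$ slots, called the *seed*. An algorithm has *ratio $\rho$ with margin $\delta$* if it always returns a $\beta/(1+\delta)$-frame with $T$ slots and value at least $\mathrm{OPT}/\rho$. We call a ratio NP-hard if achieving it in polynomial time implies P = NP.

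Every frame has value at least $\sum_e b_e$, while $\mathrm{OPT}\le T\sum_e b_e$. So returning the seed has ratio $T$ with no margin.

### B. The construction

We reduce from 3-SAT. Two conflicting groups of links that need $d$ and $T-d$ slots must use complementary sets of slots. A row of such groups is therefore a wire, carrying one bit in every slot. Flipping the bit changes the interference elsewhere by an alternating sum, which nearly cancels. A receiver can thus read chosen wires while almost ignoring the wires in between. Finally, some receivers are tuned so that they block a large set of *payload* links unless the wires encode a satisfying assignment.

#### 1) From sites to links

A *site network* consists of disjoint finite sets of *sites* and *stations* in $\mathbb Z^2$. Each site $u$ has a demand $d_u\in\{0,\dots,T\}$ and is either *plain* or *sensitive*. A sensitive site has a tolerance $\tau_u\in[0,1]$. Each station holds $m$ payload links.

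If $Y$ is the set of active sites and $j_w$ payload links are active at station $w$, define
$$F_u(Y)=\sum_{v\in Y\setminus\{u\}}|u-v|^{-\alpha},\qquad G_u=\sum_w j_w|u-w|^{-\alpha}.$$

We turn the site network into links at a large integer scale $D$. A *bundle* from $x$ to $y$ is a set of links of length $|x-y|$ with common receiver $y$. Its senders are distinct rational points within $D^{-\alpha-1}$ of $x$. A slot contains at most one link of a bundle. Put $\lambda=1/\Delta$.

- A plain site $u$ becomes a bundle of $d_u$ links from $Du$ to $Du+(\lambda,0)$.
- A sensitive site $u$ becomes a bundle of $d_u$ links from $Du$ to $Du+(1,0)$. It also gets a *jammer*, which is a bundle of $T$ links from $Du+(1+a_u,0)$ to $Du+(1+a_u+\lambda,0)$.
- A station $w$ becomes $m$ horizontal links of length $\lambda$. Their senders lie on a square grid of spacing $K\lambda$, within distance $D/4$ of $Dw$. The constant $K$ is fixed below.

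Payload links have rate $b$, and all other links have rate 1. Let $J_u$ be the sum of $|u-v|^{-\alpha}$ over the sensitive sites $v\ne u$. We choose a rational $a_u>0$ with
$$\big|N+a_u^{-\alpha}+D^{-\alpha}(J_u+\tau_u)-1/\beta\big|\le D^{-\alpha-1}. \tag{3}$$

**Lemma 2 (Realization).** *There are constants $K$ and $c_1\ge1$ for which the following holds. Suppose that*
$$0<\eta\le1,\qquad D\ge c_1/\eta,\qquad m\le(D\Delta/c_1)^2,\qquad 0\le\delta\le\eta D^{-\alpha}. \tag{4}$$
*Let $S$ consist of one link of every jammer, one link of every site in $Y$, and $j_w$ payload links at each station $w$.*

*(a) If $F_u(Y)+2^\alpha G_u\le\tau_u-\eta$ for every sensitive $u\in Y$, then $S$ is $\beta$-feasible.*

*(b) If $S$ is $\beta/(1+\delta)$-feasible, then $F_u(Y)+2^{-\alpha}G_u\le\tau_u+2\eta$ for every sensitive $u\in Y$.*

*Proof.* By (2), $J_u=O(1)$. Since $N\le1/(2\beta)$, condition (3) can be met for large $D$, and then $a_u=\Theta(1)$.

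We first show that plain, jammer and payload links always succeed. At the receiver of a jammer, noise and interference from its own site total at most $N+(a_u+\frac12)^{-\alpha}$. By (3), for large $D$ this is at most $1/\beta-c_0$, for some constant $0<c_0\le1/(2\beta)$. At plain and payload receivers the noise obeys the same bound.

All other sites and jammers add $O(D^{-\alpha})\le c_0/2$, by (2). Payload senders add at most $\kappa(K\lambda)^{-\alpha}$, by Lemma 1, provided $K\ge2$ and $D\ge2K$. Fix an integer $K\ge2$ with $\kappa K^{-\alpha}\le c_0/2$. The total is then at most
$$1/\beta-c_0/2+\lambda^{-\alpha}c_0/2\le\lambda^{-\alpha}/\beta,$$
so (1) holds. The payload grids fit if $c_1\ge6K$.

Now consider the link of a sensitive site $u\in Y$. A sender of another site $v$, or of its jammer, is at distance $D|u-v|+O(1)$ from the receiver. A payload sender of $w$ is at a distance between $D|u-w|/2$ and $2D|u-w|$. By (2) and (3), the left side of (1) equals
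$$1/\beta+D^{-\alpha}\big(F_u(Y)+\widetilde G_u-\tau_u+O(1/D)\big),\qquad 2^{-\alpha}G_u\le\widetilde G_u\le2^\alpha G_u.$$
For large $c_1$, the error term is at most $\eta$ in absolute value. The link has length 1 and $\delta/\beta\le\eta D^{-\alpha}$, so (a) and (b) follow. ∎

#### 2) From a formula to wires and gates

Let $\varphi$ be a 3-CNF formula in variables $x_i$, with three distinct variables per clause. Let $k$ be an integer with $1\le k\le T/2$. We introduce *symbols* $A,B,X_i$ of size $k$, and $\bar A,\bar B,\bar X_i$ of size $T-k$. One more symbol $C$ has size $T-1$ if $T$ is even, and size $T$ if $T$ is odd. The *rules* are the following sets of symbols:

- $\{Z,\bar Z\}$ for $Z=A$, $Z=B$ and each $Z=X_i$;
- $\{A,\bar B,\bar X_i\}$ and $\{\bar A,B,X_i\}$ for each $i$;
- $\{A,B,Z_1,Z_2,Z_3\}$ for each clause, where $Z_j=\bar X_i$ if its $j$-th literal is $x_i$, and $Z_j=X_i$ if that literal is $\neg x_i$.

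There are also two *triggers*, $\{C,A,\bar B\}$ and $\{C,\bar A,B\}$.

A *plan* assigns to each symbol a set of slots of the prescribed size, so that no slot belongs to all members of a rule. We use two plans. In both, a bar denotes the complement and $C$ is any set of its size.

- The *default plan* takes $A$ and $B$ disjoint, and $X_i=A$ for all $i$.
- The *good plan* exists when $\varphi$ has a satisfying assignment. It takes $A=B$. It sets $X_i=A$ if $x_i$ is true, and takes $X_i$ disjoint from $A$ otherwise.

The good plan obeys each clause rule because the symbol $Z_j$ of a true literal is disjoint from $A$. All other checks are immediate.

We now make the rules local. Number the symbols $1,2,\dots$, beginning with $\bar A$ and $\bar B$. Symbol $i$ gets a *main wire* of the same size on *track* $12i$.

Process the rules and triggers one at a time. If the $j$-th member is symbol $i$, where $1\le j\le5$, create a chain of $2i$ new wires, called *copies*, on the tracks
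$$12i-6+j,\quad 12i-12+j,\quad\dots,\quad 6+j,\quad j.$$
The predecessor of the first copy is the main wire. The size of each copy is $T$ minus the size of its predecessor, and the two are the inputs of a new *gate*. The last copies of all members are the inputs of one further gate. For a trigger, this last gate is a *trigger gate*. All other gates are *ordinary*.

Number the gates in order of creation. The input tracks of a gate differ by at most 6. The input sizes of every two-input gate add up to $T$.

A *state* $\sigma$ gives each wire a bit. A gate *fires* if all its inputs are 1. A state is *consistent* if no ordinary gate fires and every two-input gate has exactly one input equal to 1. Each chain has even length, so in a consistent state its last copy has the bit of the main wire. The rules now give two facts.

- **(F1)** If a consistent state has $\sigma_A=\sigma_B=1$, then the bits $\sigma_{X_i}$ satisfy $\varphi$.
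- **(F2)** Each trigger gate $g$ fires in exactly one consistent state $\sigma^g$. Indeed, the first trigger forces all $\sigma_{X_i}=1$, and the second forces all $\sigma_{X_i}=0$.

A plan defines a consistent state in every slot: a main wire has bit 1 when the slot belongs to its symbol. The number of slots in which a wire has bit 1 is then its size.

#### 3) Layout in the plane

Let $H$ be a large even integer and $L\ge H$ a large integer. Track $i$ is the horizontal line at height $Hi$. Gate $g$ has abscissa $4Lg$. A main wire spans all gates, and a copy spans the gates created for its rule or trigger.

A wire of size $d$ that spans gates $g,\dots,g'$ has a site at each integer abscissa of $[4Lg-L,\,4Lg'+L]$ on its track. The sites at odd abscissas are plain, with demand $d$. Those at even abscissas are sensitive, with demand $T-d$. Distinct wires on one track are at least $2L$ apart.

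If a wire of size $d$ on track $i$ is an input of gate $g$, it gets a *tap*. This is a plain site of demand $d$ at $(4Lg,\,Hi+1)$. The gate itself is a sensitive site of demand $T$, placed $H/2$ below its lowest input track. It is within distance $7H$ of each of its taps.

We allow the main wires of $\bar A$ and $\bar B$ to be prolonged to the right by a common amount. A sensitive site on a prolonged part is an *output site* if it is at least $L$ from both the old and the new right end.

For a state $\sigma$, let $Y(\sigma)$ consist of all gates, the plain sites and taps of the wires with bit 1, and the sensitive sites of the wires with bit 0. Write $F_u(\sigma)$ for $F_u(Y(\sigma))$.

**Lemma 3 (Isolation).** *The constants $H$ and $L$ can be chosen so that, with $\omega=(12H)^{-\alpha}$, the following hold for all states $\sigma,\sigma'$.*

*(a) If $u\in Y(\sigma)$ is sensitive, then $F_u(\sigma)\le0.84$.*

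*(b) If gate $g$ fires in $\sigma$ but not in $\sigma'$, then $F_g(\sigma)\ge F_g(\sigma')+0.9\omega$.*

*(c) If $u\in Y(\sigma)\cap Y(\sigma')$ is an output site, then $|F_u(\sigma)-F_u(\sigma')|\le0.1\omega$.*

*Proof.* (a) If $u$ lies on a wire, the other active sites of that wire are at even distances from it. They contribute at most
$$2\sum_{j\ge1}(2j)^{-2}=\pi^2/12<0.83.$$
Every remaining active site is at least $H/2$ from $u$, also when $u$ is a gate. By (2), these contribute at most $0.01$ for large $H$.

(b), (c) Let $u$ be a gate or an output site, with abscissa $x_u$. Take a wire whose track is at distance $h>0$ from $u$, and put
$$f(x)=\big((x-x_u)^2+h^2\big)^{-\alpha/2}.$$
Apart from its taps, flipping this wire changes $F_u$ by $\pm\sum_{x=x_1}^{x_2}(-1)^xf(x)$, where $x_1,x_2$ are the abscissas of its ends.

If $x_u\notin[x_1,x_2]$, then $f$ is monotone on this interval, and the change is at most $f(x_1)+f(x_2)$ in absolute value. Otherwise we compare with the sum over all integers. The two omitted tails are alternating and monotone, so they total at most $f(x_1)+f(x_2)$.

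For the full sum, use
$$f(x+1)-2f(x)+f(x-1)=\int(1-|y-x|)_+\,f''(y)\,dy.$$
The weights $(1-|y-x|)_+$ add up to 1 over $x\in\mathbb Z$. Hence
$$4\Big|\sum_{x\in\mathbb Z}(-1)^xf(x)\Big|=\Big|\sum_{x\in\mathbb Z}(-1)^x\big(f(x+1)-2f(x)+f(x-1)\big)\Big|\le\int|f''|=O(h^{-\alpha-1}),$$
where the last step follows by scaling.

Each track has at most one wire with $x_u\in[x_1,x_2]$. The distances $h$ are positive multiples of $H/2$, and each occurs for at most two tracks. So the full sums total $O(H^{-\alpha-1})$.

The wire ends, and the taps that do not belong to $u$, are distinct lattice points at distance at least $L$ from $u$. By (2), they total $O(L^{2-\alpha})$. Choose $H$, and then $L$, so that the two totals add up to at most $0.1\omega$.

In (c), the only wire on the track of $u$ has bit 0 in both states, so we have accounted for every change. In (b), all taps of $g$ are active in $\sigma$, and at least one is idle in $\sigma'$. That tap contributes at least $(7H)^{-\alpha}\ge\omega$. ∎

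#### 4) Tolerances

Let $0<\eta\le0.1\omega$, and assume (4). For a sensitive site $u$ on a wire, let $F_u^*$ be the maximum of $F_u(\sigma)$ over all states with $u\in Y(\sigma)$. For an ordinary gate $u$, let $F_u^*$ be the maximum over all states in which it does not fire. We set
$$\tau_u=F_u^*+0.2\omega\ \text{ in these two cases},\qquad \tau_g=F_g(\sigma^g)+\eta\ \text{ for a trigger gate }g.$$
Since $\omega<0.01$, Lemma 3(a) gives $\tau_u+2\eta<1$ for every sensitive site.

Each $F_u$ is an affine function of the bits. The tolerances, and the numbers $a_u$ in (3), can therefore be computed to the required accuracy in polynomial time.

**Lemma 4 (Feasible slots).** *Let $\sigma$ be consistent, and let $S$ be as in Lemma 2 with $Y=Y(\sigma)$. Suppose that $2^\alpha G_u\le0.1\omega$ for all sensitive $u\in Y$, and that $S$ has no payload if a trigger gate fires. Then $S$ is $\beta$-feasible.*

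*Proof.* We check the condition of Lemma 2(a). At a wire site or an ordinary gate,
$$F_u(\sigma)+2^\alpha G_u\le F_u^*+0.1\omega\le\tau_u-\eta.$$
At a trigger gate $g$ that does not fire, Lemma 3(b) gives $F_g(\sigma)\le\tau_g-\eta-0.9\omega$. If it fires, then $\sigma=\sigma^g$ by (F2), and $G_g=0$. ∎

Under a plan, each site $u$ is active in exactly $d_u$ slots. So a plan serves every link of every bundle, and only the payload remains to be placed.

For the converse, let $M$ be the number of sites. Call a slot *regular* if every jammer is active and the set of active sites is $Y(\sigma)$ for a consistent $\sigma$.

**Lemma 5 (Rigidity).** *In a $\beta/(1+\delta)$-frame with $T+s$ slots, the number $q$ of irregular slots satisfies $s+q\le12M^3s$. If $\varphi$ is unsatisfiable, then at least $2k-2q$ slots are regular and have $\sigma_A\ne\sigma_B$.*

*Proof.* We discard slots in three steps. Let $q_i$ be the total number discarded after step $i$. We use one counting fact: if two sites have demands adding up to $T$, and both are active in at most $q_i$ slots, then both are idle in at most $s+q_i$ slots.

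*Step 1.* Discard the slots in which some jammer or gate is idle. Each of these bundles needs $T$ slots, so $q_1\le2Ms$. Lemma 2(b) applies to the remaining slots.

*Step 2.* Consider two sites at distance 1 in a wire, taps included. Their demands add up to $T$, and one of them, $u$, is sensitive. They cannot both be active in a remaining slot, since then $F_u\ge1>\tau_u+2\eta$. Discard the slots in which both sites of some such pair are idle. There are at most $M$ pairs, so $s+q_2\le(M+1)(s+q_1)$.

In each remaining slot the active sites alternate along every wire, so they form $Y(\sigma)$ for some state $\sigma$. No ordinary gate $g$ fires, since Lemma 3(b) would give
$$F_g(\sigma)\ge F_g^*+0.9\omega>\tau_g+2\eta.$$

*Step 3.* The taps of a two-input gate have demands adding up to $T$, and they are not both active in a remaining slot. Discard the slots in which both taps of some such gate are idle. Then $s+q_3\le(M+1)(s+q_2)$.

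All remaining slots are regular. Hence
$$s+q\le(M+1)^2(2M+1)s\le12M^3s.$$

Finally, a plain site on the main wire of $A$ is active in at least $k$ slots. So $\sigma_A=1$ in at least $k-q$ regular slots, and the same holds for $B$. If $\varphi$ is unsatisfiable, these two sets of slots are disjoint by (F1). ∎

### C. Hardness analysis

In every slot, the links outside the payload contribute at most $2M$ to the value. The two theorems below differ in where they place the payload.

**Theorem 1 (Threshold without a margin).** *Let all lengths and rates be 1, let $\delta=0$, and fix $0<\varepsilon<1$.*

*(a) For every fixed $T\ge2$, the ratio $T-\varepsilon$ is NP-hard.*

*(b) If $T$ is part of the input, the ratio $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* Take $k=\lfloor T/2\rfloor$ and prolong no wire. Then $M$ is polynomial in the size of $\varphi$ and does not depend on $T$.

Place a single station with $m$ payload links to the right of the layout, at horizontal distance $\lceil10\cdot2^\alpha m/\omega\rceil$ from it. Then $2^\alpha G_u\le0.1\omega$ at every site. Let $\mu$ be the largest distance from the station to a site, and put
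$$\eta=\min\{0.1\omega,\ \tfrac14(2\mu)^{-\alpha}\},\qquad D=\big\lceil c_1\max\{1/\eta,\sqrt m\}\big\rceil.$$
Condition (4) holds. The construction takes time polynomial in $M$, $T$ and $m$.

*The seed.* In the default plan, a trigger gate fires in $|C\cap(A\cup B)|=T-1$ slots. Put the whole payload in the remaining slot. By Lemma 4 this is a $\beta$-frame.

*Satisfiable case.* No trigger gate fires in the good plan, because $A=B$. By Lemma 4 the whole payload can transmit in every slot, so $\mathrm{OPT}\ge Tm$.

*Unsatisfiable case.* Take any $\beta$-frame with $T$ slots. By Lemma 5 with $s=0$, every slot is regular, and at least $2k$ slots have $\sigma_A\ne\sigma_B$. At least $|C|$ slots have $\sigma_C=1$. So a trigger gate fires in at least $2k+|C|-T=T-1$ slots.

When trigger gate $g$ fires, the state is $\sigma^g$. Lemma 2(b) then gives
$$2^{-\alpha}G_g\le3\eta<(2\mu)^{-\alpha}.$$
A single active payload link would violate this. So at most one slot carries payload, and the value is at most $m+2MT$.

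An algorithm with ratio below $Tm/(m+2MT)$ therefore decides whether $\varphi$ is satisfiable. For (a), take $m=\lfloor2MT^2/\varepsilon\rfloor+1$, which makes this quotient exceed $T-\varepsilon$. For (b), take $T=\lceil(8M)^{1/\varepsilon}\rceil$ and $m=2MT$. Then $n\le4MT$, and the quotient is $T/2>n^{1-\varepsilon}$. ∎

The same gap excludes bounded-error randomized algorithms unless NP ⊆ BPP. In particular, it applies to every polynomial-time way of rounding and repairing the relaxation in [1].

The proof above uses a precision $\eta$ that shrinks as the instance grows. The next construction uses constant precision. It spreads the payload along a corridor between two wires, either of which can block it.

**Theorem 2 (Threshold with a margin).** *There are constants $c,\delta_0>0$ for which the following holds. Fix rational $\Delta\ge1$, $b\ge1$ and $0<\delta\le\delta_0$, and let $\Gamma=b\Delta^2\delta^{-2/\alpha}$.*

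*(a) For every fixed $T\ge3$, the ratio $c\min\{T,\Gamma\}$ with margin $\delta$ is NP-hard.*

*(b) Fix $0<\varepsilon<1$ and let $T$ be part of the input. The ratio $c\Gamma$ with margin $\delta$ is NP-hard, even if the algorithm may use $T+\lfloor T^{1-\varepsilon}\rfloor$ slots and count all of them toward its value.*

*Proof.* Omit the symbol $C$ and the two triggers. Take
$$k=\Big\lfloor\frac{T-1}2\Big\rfloor,\qquad \eta=0.1\omega,\qquad D=\big\lfloor(\eta/\delta)^{1/\alpha}\big\rfloor,\qquad m=\big\lfloor(D\Delta/c_1)^2\big\rfloor.$$
Choose $\delta_0$ so small that $D\ge c_1/\eta$. Then (4) holds and $bm=\Theta(\Gamma)$.

Let the unprolonged layout have $M_0$ sites and right end at abscissa $x_0$. Put
$$\mu=L+\lceil10\cdot2^\alpha m/\omega\rceil,\qquad p=M_0+2(\mu+L).$$
Prolong the main wires of $\bar A$ and $\bar B$, which lie at heights $12H$ and $24H$, by $\mu+2p+L$. Place a station at $(x,18H)$ for each of the first $p$ even integers $x>x_0+\mu$. For these $x$, both $(x,12H)$ and $(x,24H)$ are output sites. The number of sites is $M=5p$. It is polynomial in the size of $\varphi$ and does not depend on $T$.

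*The seed and the satisfiable case.* Consider a consistent state with $\sigma_A=\sigma_B=0$. Both prolonged wires have bit 1, so their sensitive sites are idle. Every active sensitive site $u$ thus has abscissa at most $x_0$. Even with the whole payload active,
$$2^\alpha G_u\le2^\alpha m\sum_{i>\mu}i^{-2}\le2^\alpha m/\mu\le0.1\omega.$$
By Lemma 4, such a slot can carry the whole payload. The default plan has $T-2k\ge1$ such slots, which gives the seed. The good plan has $T-k\ge T/2$ of them. So for satisfiable $\varphi$,
$$\mathrm{OPT}\ge bmpT/2. \tag{5}$$

*Unsatisfiable case.* Take a $\beta/(1+\delta)$-frame with $T+s$ slots, and a regular slot with $\sigma_A=1$. The wire of $\bar A$ has bit 0, so the output site $u=(x,12H)$ below each station is active. By Lemma 3(c),
$$F_u(\sigma)\ge F_u^*-0.1\omega=\tau_u-0.3\omega.$$
Lemma 2(b) now gives $2^{-\alpha}G_u\le0.5\omega$. One active payload link at $(x,18H)$ would give $2^{-\alpha}G_u\ge(12H)^{-\alpha}=\omega$. So the slot carries no payload. The same holds when $\sigma_B=1$, using the sites $(x,24H)$.

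By Lemma 5, the number of slots that carry payload is at most
$$T+s-(2k-2q)\le2+24M^3s.$$
The value of the frame is therefore at most
$$10p(T+s)+bmp\,(2+24M^3s). \tag{6}$$

For (a), put $s=0$. The quotient of the bounds (5) and (6) is
$$\frac{bmT}{20T+4bm}\ge\frac{\min\{T,bm\}}{24}.$$
For (b), put $T=\lceil(26\,bmM^3)^{1/\varepsilon}\rceil$ and $s=\lfloor T^{1-\varepsilon}\rfloor$. Then (6) is at most $21pT$, so the quotient is at least $bm/42$. In both cases the instance has polynomial size, and any ratio below the quotient decides $\varphi$. ∎

The allowance in (b) cannot be raised to a fixed fraction of $T$. For unit rates and $\beta>1$, a feasible set of size within a constant factor of the largest can be found in polynomial time [8, Theorem 5.7]. Appending $\lceil\varepsilon T\rceil$ copies of it to the seed gives ratio $O(1/\varepsilon)$, whatever $\Delta$ and $\delta$ are.

## V. The distributed algorithm

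We now match Theorem 2(a). Each link knows its own slots in the seed. As in [1], a sender can detect whether another sender within a chosen range has claimed the slot, and contenders sense at distinct times.

### A. Carrier sensing range calculation

Let $0<\delta\le1$. All nodes use the same range, an integer $R>2$ with
$$\kappa(R-2)^{-\alpha}\le\frac{\delta}{4\beta},\qquad R=O(\delta^{-1/\alpha}). \tag{7}$$
By Lemma 1, new senders at this spacing use only part of the margin at any receiver. Spacing alone does not protect a new link, because the seed senders outside its range may be densely packed. We therefore add a test at the receiver.

### B. Algorithm description

Let $S_t$ be slot $t$ of the seed. The slot is run in three phases.

*1) Carrier sensing phase.* The senders of $S_t$ claim the slot first. The other links then contend in any order. A link claims the slot, and becomes a *candidate*, if no sender at distance less than $R$ from its own sender has already claimed it. Let $Q_t$ be the set of candidates.

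*2) Receiver test phase.* The receiver of each candidate measures the total power arriving from the senders of $S_t$. The candidate withdraws if this exceeds $\delta/(2\beta)$, and stays if it is at most $\delta/(4\beta)$. In between, either decision is allowed, so an approximate measurement suffices.

*3) Data phase.* The links of $S_t$ and the remaining candidates transmit.

A central scheduler can simulate these phases in polynomial time.

### C. Performance analysis

**Theorem 3 (Ratio of the distributed algorithm).** *For $0<\delta\le1$ and every seed, the algorithm has ratio $\min\{T,\ O(b\Delta^2\delta^{-2/\alpha})\}$ with margin $\delta$.*

*Proof.* We first check feasibility. Since $R>2$ and all lengths are at most 1, a candidate shares no node with any other link of $S_t\cup Q_t$. Candidate senders are pairwise at least $R$ apart, and each is at least $R-1$ from the receivers of the other links of $S_t\cup Q_t$. By Lemma 1 and (7), they cause interference at most $\delta/(4\beta)$ at any such receiver.

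For a seed link $e$, the left side of (1) is thus at most $\ell_e^{-\alpha}/\beta+\delta/(4\beta)$. A remaining candidate $e$ has $N\le\ell_e^{-\alpha}/\beta$, because it occurs somewhere in the seed. Its total interference is at most $3\delta/(4\beta)$. Since $\ell_e\le1$, both kinds of link satisfy (1) with $\gamma=\beta/(1+\delta)$. The output contains the seed, so it is a frame and has ratio at most $T$.

Next we count withdrawals. Candidate receivers are pairwise at least $R-2$ apart, and at least $R-1$ from every seed sender. By Lemma 1, one seed sender delivers total power at most $\delta/(4\beta)$ to all these receivers together. Each withdrawing candidate receives more than $\delta/(4\beta)$. So at most $|S_t|$ candidates withdraw, and the number $n_t$ of transmitting links satisfies
$$n_t\ge\max\{|S_t|,|Q_t|\}.$$

Finally we bound the optimum. Every sender in the network lies within distance $R$ of a sender of $S_t\cup Q_t$. So all senders are covered by $2n_t$ discs of radius $R$, and hence by $O(R^2\Delta^2n_t)$ squares of diameter $1/\Delta$.

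If $s_e$ lies in such a square, every sender in that square is within $\ell_e+1/\Delta\le2\ell_e$ of $r_e$. By (1), a $\beta$-feasible set has at most $1+2^\alpha$ senders in each square. Its total rate is therefore $O(bR^2\Delta^2n_t)$.

Apply this to slot $t$ of an optimal frame and sum over $t$. By (7),
$$\mathrm{OPT}=O(b\Delta^2\delta^{-2/\alpha})\sum_t n_t.$$
The output has value at least $\sum_t n_t$, which proves the theorem. ∎

## VI. Conclusion

We have determined the approximability of the frame throughput problem of [1] in the plane with uniform power, when a feasible frame is given and P ≠ NP. At the exact SINR threshold, the best polynomial-time ratio is exactly $T$. With a margin $0<\delta\le\delta_0$ and $T\ge3$, it is $\Theta(\min\{T,\,b\Delta^2\delta^{-2/\alpha}\})$, and carrier sensing with a receiver test attains it.

The constant $\delta_0$ from our proof is small, and we have not optimized it. Whether the polynomial dependence on $\Delta$ survives a large constant margin, or the use of power control, is not settled here.
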